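# The Price of Coherence in Relative Similarity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A *relative similarity test* decides which of two distributions, $P$ or $Q$, is closer to an anchor $U$. If a kernel is learned for each comparison, the number of anchor points needed does not grow with the size of the space. Each comparison then has its own meaning of "closer", and the outcomes need not fit any ranking. We call a test *coherent* if it controls the type-I error for some ranking of distributions, of any form, and we determine what coherence costs.

Suppose that, on $k$ points, a test must prefer a candidate within total variation $\eta$ of the anchor to one at distance at least $\varepsilon$. For every fixed $\eta>0$, coherent testing takes $\Theta(k/\log k)$ anchor points, even when both candidates are known. For $\eta\to0$, we find a phase transition and the exact exponent of the sample size. For $\eta=0$, we find the exact limiting power of the best coherent test, and show that a smoothed log-likelihood ranking attains it. For an arbitrary kernel space and fixed $\eta>0$, the cost is a fat-shattering dimension, up to a logarithm and a change of scale. Lastly, the direction selected by the *anchor-based maximum discrepancy* either agrees with one fixed kernel, or leads from any candidate near the anchor to any other by a chain of apparent improvements.

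## 1 Introduction

Generative models are usually judged by comparison, since none of them matches the data exactly. Relative similarity testing turns the comparison into a hypothesis test. The test of Bounliphone et al. [2] fixes a kernel and compares the *maximum mean discrepancies* (MMD) [3] of two candidates from the anchor. A fixed kernel ranks all candidates, but it can have little power on complex data. Later methods therefore learn the kernel [4, 5].

**Learning the Meaning of "Closer".** Zhou, Peng, Tian and Liu [1] observed that kernel learning can make the problem ill-defined, because different kernels favor different candidates. Their *anchor-based maximum discrepancy* (AMD) learns the kernel and the hypothesis together. They leave the extension to more distributions as future work. That extension raises a basic question: *can a test keep the power of a learned kernel while all its conclusions refer to one ranking?* If it cannot, a sequence of statistically significant improvements may end at the model where it began.

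**Why Existing Lower Bounds Do Not Apply.** Known lower bounds fix the distance in advance, and concern candidates whose distances from the anchor are within a factor 3 of each other [7, 8]. Beyond that factor, Scheffé's test needs only a constant number of anchor points [6]. These results leave open that some other ranking is easy to test and agrees with the distance whenever one candidate is far better. To exclude this, one must treat all rankings at once.

**Our Results.** We answer the question for all tests and all rankings.

- In Section 3.2, we prove a dichotomy for AMD. Either its direction is that of a fixed kernel, or it has cycles through every candidate near the anchor.
- In Section 3.3, we prove our main theorem. On $k$ points, coherence raises the number of anchor points from a constant to $\Theta(k/\log k)$, which is the cost of estimating the distances themselves. We also determine how this cost falls to order $\log k$ as the better candidate approaches the anchor. Section 3.4 treats every kernel space.
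- In Section 4, we find the exact limiting power of coherent tests when one candidate equals the anchor.

As an application, no score computed from one model and a test set can compare models in total variation up to any constant factor with a dimension-free sample size (Section 5). Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

**Kernel Spaces and AMD.** Let $\mathcal K$ be a family of kernels on $\mathcal X$ with $\kappa(x,x)\le1$. Let $\mathcal F_{\mathcal K}$ be the union of the unit balls of their reproducing kernel Hilbert spaces. We make the usual measurability assumptions of empirical process theory. Define
$$
\rho(P,Q)=\tfrac12\sup_{\kappa\in\mathcal K}\mathrm{MMD}_\kappa(P,Q)=\tfrac12\sup_{f\in\mathcal F_{\mathcal K}}(Pf-Qf).
$$
We have $\rho\le\mathrm{TV}$, with equality when $\mathcal K$ contains all such kernels. Following [1], put
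$$
d^\kappa(U,P,Q)=\tfrac12\left[\mathrm{MMD}^2_\kappa(U,Q)-\mathrm{MMD}^2_\kappa(U,P)\right].
$$
The AMD is $\sup_\kappa|d^\kappa|$, and its direction is the sign with which this supremum is approached. Thus *AMD prefers $P$ to $Q$* when $\sup_\kappa d^\kappa+\inf_\kappa d^\kappa>0$.

**Tests and Power.** A test receives $P$, $Q$ and an anchor sample $Z\sim U^m$, and may declare that $P$ is closer. It may be randomized. We write $\pi(U;P,Q)$ for the probability of this declaration. A test that knows $P$ and $Q$ can simulate samples from them, so our lower bounds also cover every sample-based test, including the one in [1].

For $0\le\eta<\varepsilon<1$, the *power* of a test is
$$
\inf\{\pi(U;P,Q):\ \rho(U,P)\le\eta,\ \rho(U,Q)\ge\varepsilon\}.
$$

**Testing with a Learned Kernel.** Suppose $\Delta=\varepsilon-3\eta>0$. Choose $\kappa$ with $\mathrm{MMD}_\kappa(P,Q)\ge2\rho(P,Q)-\Delta$, and let $f$ be its unit-norm witness. The quantity $Uf-(Pf+Qf)/2$ has the sign of $d^\kappa$. On the triples in the definition of power, it is at least
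$$
-2\eta+(\varepsilon-\eta)-\Delta/2=\Delta/2.
$$
By Hoeffding's inequality, $O(\Delta^{-2})$ anchor points give a valid and powerful test of the learned null $d^\kappa\le0$, for every $\mathcal X$ and $\mathcal K$. This is Scheffé's argument [6].

**The Sharp Pinsker Bound.** Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws, and define
$$
V(\varepsilon)=\min\{\mathrm{kl}(a,b):a-b=\varepsilon\}.
$$
This is Vajda's function [11]. It is convex and finite on $[0,1)$, with $V(0)=0$ and $V(\varepsilon)\ge2\varepsilon^2$. It is therefore increasing and continuous on $(0,1)$. By data processing, $\mathrm{TV}(P,Q)\ge\varepsilon$ implies $\mathrm{KL}(P\|Q)\ge V(\varepsilon)$. Logarithms are natural unless a base is shown.

## 3 Coherent Relative Similarity Testing

We define coherence in Section 3.1 and examine AMD in Section 3.2. Sections 3.3 and 3.4 concern arbitrary tests.

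### 3.1 Coherence

**Definition 1.** A test is *coherent at level $\alpha$* if, for each anchor $U$, there is a total preorder $\preceq_U$ on distributions such that
$$
\pi(U;P,Q)\le\alpha\qquad\text{whenever }Q\preceq_UP.
$$
A *cycle of length $T$ at level $\alpha$* consists of an anchor $U$ and candidates $P_0,\dots,P_T=P_0$ with $\pi(U;P_t,P_{t-1})>\alpha$ for $t=1,\dots,T$.

Every level-$\alpha$ test of $H_0:D(U,P)\ge D(U,Q)$ is coherent, whatever the function $D$. The ranking need not be continuous or come from a metric, and it may depend on $m$.

A coherent test has no cycle. Conversely, a test without cycles is coherent, because every acyclic relation extends to a total order.

Fix $0<\alpha<\omega<1$. We write $m^*$ for the least $m\ge1$ at which some test is coherent at level $\alpha$ and has power at least $\omega$. If there is no such $m$, then $m^*=\infty$.

### 3.2 A Dichotomy for AMD

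**Theorem 2.** *Let $\mathcal X$ be finite with at least three points, and let $\mathcal K$ contain a characteristic kernel. Exactly one of the following holds.*

*(a) There is a characteristic kernel $\kappa_0$ such that, for all $U,P,Q$, AMD prefers $P$ to $Q$ if and only if $d^{\kappa_0}(U,P,Q)>0$.*

*(b) Every $U$ of full support has a neighborhood in which any $P,Q\ne U$ are joined by a chain of distributions $Q=P_0,\dots,P_T=P$, with AMD preferring each $P_t$ to $P_{t-1}$. The chain may leave the neighborhood.*

*If $|\mathcal X|\ge6$ and $\rho$ is a multiple of $\mathrm{TV}$, then (b) holds.*

In case (a), learning the kernel does not affect the direction. In case (b), apparent improvements can increase the distance from the anchor by an arbitrarily large factor. This is a statement about populations, so more data do not help. Expressive deep kernels fall under (b), as Section 5 shows.

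### 3.3 The Sample Complexity of Coherence

Our main theorem shows that no other test avoids cycles cheaply.

**Theorem 3.** *Let $|\mathcal X|=k$ and $\rho=\mathrm{TV}$. Fix $\varepsilon\in(0,1)$ and $0<\alpha<\omega<1$, and let $k\to\infty$.*

*(a) For every fixed $\eta\in(0,\varepsilon)$,*
$$
m^*=\Theta(k/\log k).
$$
*The lower bound holds even if we forbid only cycles of one length $T$, which depends only on $\eta$ and $\varepsilon$.*

*(b) If $0<\eta=\eta_k\to0$, then*
$$
m^*=k^{o(1)}\max\left\{1,\ k\,e^{-V(\varepsilon)/\eta}\right\}.
$$

*(c) If $\eta=0$, then*
$$
m^*=(1+o(1))\,\frac{\log(\omega/\alpha)\,\log k}{V(\varepsilon)}.
$$

For example, a constant number of anchor points suffices to prefer a candidate at distance $0.001$ to one at distance $0.999$. Doing so coherently takes order $k/\log k$ points. By (b), the cost becomes a positive power of $k$ once $\eta$ exceeds $V(\varepsilon)/\log k$ by any fixed factor greater than one.

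**Idea of the Proof.** The anchor hides one point in each of many blocks. A candidate is the posterior distribution of these points given some noisy clues. The next candidate receives one more clue in almost every block, so it appears much better. A fraction $1/T$ of the blocks instead lose all their clues. These resets are staggered, so the candidates repeat after $T$ steps.

At each step, the reset blocks look like contamination of mass $1/T\approx\eta$. Each clue carries about $V(\varepsilon)$ nats, so a block needs about $e^{TV(\varepsilon)}$ points. This leaves $ke^{-V(\varepsilon)/\eta}$ blocks. We then perturb the anchor to match moments *for all $T$ comparisons at once*, which hides its structure until $m$ is nearly the number of blocks.

### 3.4 General Kernel Spaces

A set is *$\gamma$-shattered* if there is a function $r$ such that, for every sign pattern $s$ on the set, some $f\in\mathcal F_{\mathcal K}$ satisfies $s(f-r)\ge\gamma$ there. Let $\mathrm{fat}(\gamma)$ be the supremum of the sizes of such sets.

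**Theorem 4.** *Let $0<\eta<\varepsilon<\gamma\le1$. For every kernel space,*
$$
c\,\frac{\mathrm{fat}(\gamma)}{\log(2+\mathrm{fat}(\gamma))}\ \le\ m^*\ \le\ C\left(1+\mathrm{fat}(c_0(\varepsilon-\eta))\right).
$$
*Here $c_0>0$ is absolute, and $c,C>0$ depend only on $\alpha,\omega,\eta,\varepsilon,\gamma$. For $\eta=0$, the upper bound still holds and $m^*\ge c\log(1+\mathrm{fat}(\gamma))$. In both cases, $m^*=\infty$ if $\mathrm{fat}(\gamma)=\infty$.*

These dimensions are all finite exactly when $\mathcal F_{\mathcal K}$ is a uniform Glivenko–Cantelli class [12]. So even for $\eta=0$, coherent tests exist at every separation $\varepsilon$ if and only if empirical means converge uniformly over $\mathcal F_{\mathcal K}$ and over anchors. A single learned comparison needs no such condition.

## 4 Asymptotic Test Power of Coherent Tests

When one candidate equals the anchor, we can identify an optimal test. Let $p,q$ be the mass functions of $P,Q$ on $k$ points. Set $\tau=1/\log k$ and $R=\log(1+k/\tau)$. Declare that $P$ is closer with probability
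$$
\min\left\{1,\ \alpha\prod_{i=1}^m\left(1+\frac1R\log\frac{p(Z_i)+\tau/k}{q(Z_i)+\tau/k}\right)\right\}.\tag{1}
$$

**Theorem 5.** *Let $\rho=\mathrm{TV}$ and $\eta=0$, and fix $\varepsilon,\alpha\in(0,1)$. If $m/\log k\to y\in(0,\infty)$, then the supremum of the power over all tests coherent at level $\alpha$ converges to*
$$
\min\{1,\ \alpha e^{yV(\varepsilon)}\}.
$$
*The test (1) attains this limit. At every sample size, it has level $\alpha$ for the ranking by $D(U,P)=-E_{z\sim U}\log(p(z)+\tau/k)$.*

The smoothed log-likelihood is therefore asymptotically minimax among all rankings, including those that depend nonlinearly on the anchor. With $m=o(\log k)$, no coherent test has worst-case power above $\alpha+o(1)$.

## 5 Applications

**Deep Kernels.** The kernels of [1, 4] have the form
$$
[(1-\epsilon_0)G_1(\phi(x),\phi(y))+\epsilon_0]\,G_2(x,y),
$$
where $G_1,G_2$ are Gaussian. Suppose the bandwidths and $\epsilon_0\in(0,1)$ are free, and the network $\phi$ can realize every binary function on some $k$ points.

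On those points, the kernel $\mathbf 1\{\phi(x)=\phi(y)\}$ is a limit of deep kernels. Taking $\phi=\mathbf 1\{p>q\}$ gives $\mathrm{MMD}^2=2\,\mathrm{TV}^2$, and no kernel with values in $[0,1]$ gives more. Hence $\rho=\mathrm{TV}/\sqrt2$ there. Theorem 2(b) applies as soon as $k\ge6$. Theorem 3 gives $m^*=\Omega(k/\log k)$ for fixed $0<\eta<\varepsilon<1/\sqrt2$.

**Scores for Generative Models.** A *score function* assigns a number $s(P,Z)$ to one model and a test set. The model with the smaller score is selected, with ties broken at random. Aiyer et al. [8] show that perplexity cannot evaluate total variation up to a constant factor. The same is true of every score.

**Corollary 6.** *For every $A\ge1$ and $\xi\in(0,1)$, there is $\delta>0$ with the following property. Suppose that, for all $U,P,Q$ on $k$ points, a score function selects with probability at least $1-\delta$ a candidate whose distance from $U$ is at most*
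$$
A\min\{\mathrm{TV}(U,P),\mathrm{TV}(U,Q)\}+\xi.
$$
*Then $m=\Omega(k/\log k)$.*

Estimating the distance attains this order. Scheffé's pairwise rule attains $A=3$ with a sample size independent of $k$.

## 6 Conclusion

A kernel learned for one comparison can resolve it with few anchor points. Requiring all comparisons to respect one ranking removes this advantage, whichever ranking is chosen. Under any fixed amount of misspecification, coherent testing on a finite space is as hard as estimating the distances. Without misspecification, its cost is logarithmic in the size of the space, and a smoothed log-likelihood ranking is optimal.

## 7 Limitation Statement

The lower bounds are worst-case statements and do not measure how often cycles occur on benchmarks. We count only anchor points, and the upper bounds assume access to the candidates' distributions. We have not determined the dependence on $\eta$ and $\varepsilon$ in Theorem 3(a). Theorem 4 leaves a logarithmic factor and a gap between scales.

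Our tests see two candidates at a time. A finite pool fixed in advance can be ranked by minimum distance methods [6], but adding a model can then reverse the order of two others.

# Appendix

## A Detailed Proofs

### A.1 Detailed Proof of Theorem 2

We use Ficken's theorem [14]: a norm $n$ on a real vector space comes from an inner product if $n(a)=n(b)$ implies $n(sa+tb)=n(ta+sb)$ for all real $s,t$.

*Proof.* View each kernel as a bilinear form on the vectors in $\mathbb R^{\mathcal X}$ whose entries sum to zero. Define
$$
\|a\|^2=\sup_\kappa\kappa(a,a),\qquad B(u,v)=\sup_\kappa\kappa(u,v)+\inf_\kappa\kappa(u,v).
$$
Then $\|\cdot\|$ is a norm, $B$ is continuous, and $B(su,tv)=st\,B(u,v)$ for all real $s,t$.

Write $a\prec b$ if $B(b+a,b-a)>0$. Since $\kappa(b+a,b-a)=\kappa(b,b)-\kappa(a,a)$, AMD prefers $P$ to $Q$ exactly when $P-U\prec Q-U$. The relation is open. It is unchanged by a common positive rescaling and by a sign change of either argument. No vector satisfies $a\prec0$, and $a\prec\lambda a$ for $a\ne0$ and $\lambda>1$.

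We need two further facts:
$$
\|b\|^2>2\|a\|^2\ \Longrightarrow\ a\prec b,\tag{2}
$$
$$
B(u,v)=0,\ v\ne0\ \Longrightarrow\ \operatorname{sgn}B(u+sv,v)=\operatorname{sgn}s.\tag{3}
$$
For (2), the supremum is at least $\|b\|^2-\|a\|^2$ and the infimum is at least $-\|a\|^2$.

For (3), let $s>0$. Each $\kappa(u,v)$ increases by $s\kappa(v,v)\ge0$, so the infimum does not decrease. Put $g=\sup_\kappa\kappa(u,v)\ge0$. If $g=0$, all $\kappa(u,v)$ vanish, and the characteristic kernel makes the new supremum positive. If $g>0$, the Cauchy–Schwarz bound $\kappa(v,v)\ge\kappa(u,v)^2/\|u\|^2$ shows that the supremum increases by at least $sg^2/\|u\|^2$. Replacing $u$ by $-u$ gives the case $s<0$.

Let $\prec^*$ be the transitive closure of $\prec$.

**Case 1: there is a cycle** $a_0\prec\dots\prec a_\ell=a_0$. Then $a_0\neq0$. Given $U$ of full support, rescale the cycle so that $U+\lambda a_i$ is a distribution for all $i$ and all $\lambda\in[0,1]$. By openness, $a_{\ell-1}\prec\lambda a_0$ for some $\lambda\in(0,1)$. Rescaling and repeating gives $a_0\prec^*\lambda^ja_0$ for all $j\ge1$.

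Let $\|P-U\|^2<\|a_0\|^2/2$ and $Q\ne U$. For large $j$, (2) gives
$$
P-U\prec a_0\prec^*\lambda^ja_0\prec Q-U.
$$
Reading this chain backwards proves (b).

**Case 2: there is no cycle.** Fix $e\ne0$. Put $n(0)=0$, and for $x\ne0$ put
$$
n(x)=\sup\{\lambda>0:\lambda e\prec^*x\}.
$$
By (2) and acyclicity, $0<n(x)<\infty$. The invariances of $\prec$ give $n(sx)=|s|n(x)$.

If $a\prec b$, then $a\prec(1-\delta)b$ for some $\delta>0$, so $n(a)<n(b)$. For $a\ne0$ and $\delta\in(0,1)$, all $x$ near $a$ satisfy $(1-\delta)a\prec x\prec(1+\delta)a$. Thus $n$ is continuous away from zero, and also at zero by homogeneity.

If $B(u,v)=0$, letting $s\to0$ from both sides in (3) gives $n(u+v)=n(u-v)$. Therefore, for all $u,v$,
$$
\operatorname{sgn}B(u,v)=\operatorname{sgn}\big(n(u+v)-n(u-v)\big).\tag{4}
$$

Now let $a=u-v$ and $b=u+v$ be distinct with $n(a)=n(b)$, so that $B(u,v)=0$. For $s,t>0$ with $s+t=1$, (3) gives $B(u+sv,tv)>0$. By (4), $n(u+(s-t)v)<n(b)$. So $n\le n(b)$ on the segment $[a,b]$, and homogeneity shows that $n$ is a norm.

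For all real $s,t$ we also have $B((s+t)u,(t-s)v)=0$. By (4), this says $n(sa+tb)=n(ta+sb)$. Ficken's theorem provides an inner product for $n$. Fix a distribution $P_\circ$ and set $\kappa_0(x,y)=\langle\delta_x-P_\circ,\delta_y-P_\circ\rangle$. Then (4) gives (a).

The alternatives exclude each other, since (b) with $P=Q$ gives a cycle.

Finally, suppose (a) holds, $|\mathcal X|\ge6$, and $\|\cdot\|$ is a multiple of the $\ell_1$ norm. Let $e_i=\delta_{2i-1}-\delta_{2i}$ for $i=1,2,3$, labeled so that $\kappa_0(e_1,e_1)$ is largest. Put $a=\sqrt3e_1$. Averaging over signs gives a vector $b=\pm e_1\pm e_2\pm e_3$ with $\kappa_0(b,b)\le\kappa_0(a,a)$. But $\|b\|^2=3\|a\|^2$, so $a\prec b$ by (2). This contradicts (a). ∎

### A.2 A Random Cycle of Candidates

All our sample size lower bounds use the following construction. Take $0<b<a<1$, integers $T\ge2$ and $M$, and a multiple $N$ of $T$. The alphabet consists of $N$ blocks of $M$ points each.

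Independently in each block $c$, draw a uniform *hidden point* $z_c$. Given $z_c$, draw subsets $A_{c,1},\dots,A_{c,T-1}$ of the block. Each contains $z_c$ with probability $a$ and each other point with probability $b$, with all inclusions independent. Let $q_{c,r}$ be the conditional law of $z_c$ given $A_{c,1},\dots,A_{c,r}$, so that $q_{c,0}$ is uniform.

At time $t$, block $c$ has *age* $r(c,t)=(t-c)\bmod T\in\{0,\dots,T-1\}$. It is *idle* if its age is zero, and *active* otherwise. There are $N'=N(1-1/T)$ active blocks. Define
$$
P_t=\frac1{N'}\sum_{c\text{ active at }t}q_{c,r(c,t)}.
$$
Then $P_T=P_0$.

Let $\mathcal G_t$ be generated by the first $r(c,t)$ sets of every active block and all the sets of every idle block. Both $P_t$ and $P_{t-1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the blocks are independent, and
$$
z_c\sim q_{c,r(c,t)}\qquad\text{for every active }c.\tag{5}
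$$

**Lemma 7.** *Let $\varepsilon\in(0,1)$ and $V'>V(\varepsilon)$. There are $a,b$, $\varepsilon'>\varepsilon$, $c_1>0$ and $T_0$ such that, for $T\ge T_0$ and $M=\lceil e^{TV'}\rceil$,*
$$
\Pr\left(\min_t\mathrm{TV}(P_t,P_{t-1})<\varepsilon'\right)\le Te^{-c_1N}.
$$

*Proof.* By continuity, we can choose $0<b<a<1$ and $g,\delta>0$ with $a-b=\varepsilon+3g$ and $\mathrm{kl}(a,b)=V'-2\delta$. Set $\varepsilon'=\varepsilon+g$.

Consider one block and drop the index $c$. For $r<T$, let
$$
W_x=\prod_{i\le r}\left(\frac ab\right)^{\mathbf 1\{x\in A_i\}}\left(\frac{1-a}{1-b}\right)^{\mathbf 1\{x\notin A_i\}}.
$$
Let $E_0$ denote expectation when every inclusion has probability $b$. Given $z=x$, the first $r$ sets have density $W_x$ with respect to that law. For any $w>0$,
$$
E\big[q_r(z)\mathbf 1\{W_z\le w\}\big]=\frac1M\,E_0\sum_xW_x\,q_r(x)\mathbf 1\{W_x\le w\}\le\frac wM.
$$
Also, $\log W_z$ is a sum of $r$ independent variables with mean $\mathrm{kl}(a,b)$ and a fixed finite variance $v$. Taking $w=e^{T(V'-\delta)}$ and applying Chebyshev's inequality gives
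$$
E\,q_r(z)\le e^{-\delta T}+\frac v{\delta^2T}\le g
$$
for $T\ge T_0$.

For $r\ge1$, we have $E\,q_r(A_r)=\Pr(z\in A_r)=a$, and
$$
E\,q_{r-1}(A_r)=b+(a-b)E\,q_{r-1}(z)\le b+g.
$$
Evaluate $P_t-P_{t-1}$ on the union of the sets $A_{c,r(c,t)}$ over the blocks active at time $t$. Writing $r=r(c,t)$, we obtain
$$
\mathrm{TV}(P_t,P_{t-1})\ge\frac1{N'}\sum_{c\text{ active at }t}\big[q_{c,r}(A_{c,r})-q_{c,r-1}(A_{c,r})\big].
$$
Blocks with $r=1$ have no mass under $P_{t-1}$, which only helps. The summands are independent, lie in $[-1,1]$, and have mean at least $\varepsilon+2g$. By Hoeffding's inequality, their average is below $\varepsilon'$ with probability at most $e^{-N'g^2/2}$. A union bound over $t$ finishes the proof. ∎

### A.3 Detailed Proof of Theorem 3

We first construct a signed measure for matching moments.

**Lemma 8.** *Let $J\ge2$ be an integer, $\theta\in(0,1)$ and $R=2J^2/\theta$. There is a signed measure $\sigma$ on $[1,R]$ with $\int x\,d|\sigma|\le\theta$ and $\int x^i\,d\sigma=1$ for $2\le i\le J$.*

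*Proof.* Let $g$ be a polynomial of degree less than $J$ with $g(0)=0$. Markov's inequality for polynomials gives
$$
\max_{[0,R]}|g'|\le\frac{2J^2}R\max_{[0,R]}|g|=\theta\max_{[0,R]}|g|.
$$
Hence $|g|\le\theta\max_{[0,R]}|g|$ on $[0,1]$. The maximum is therefore attained on $[1,R]$, and $|g(1)|\le\theta\max_{[1,R]}|g|$.

By the Hahn–Banach and Riesz theorems, the functional $g\mapsto g(1)$ is represented by a signed measure $\sigma'$ on $[1,R]$ of total variation at most $\theta$. Take $d\sigma=d\sigma'/x$. ∎

**Lemma 9.** *Let $\rho=\mathrm{TV}$, $\varepsilon\in(0,1)$ and $V'>V(\varepsilon)$. There is $T_0=T_0(\varepsilon,V')$, and for all $0<\alpha<\omega<1$ there is $C=C(\varepsilon,V',\alpha,\omega)$, with the following property. Let $T\ge T_0$, let $N$ be a multiple of $T$, and suppose that*
$$
\eta\ge\frac1{T-1},\qquad k\ge N\lceil e^{TV'}\rceil,\qquad 1\le m\le\frac N{CT^5\log N}.
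$$
*Then every test with power at least $\omega$ has a cycle of length $T$ at level $\alpha$.*

*Proof.* Use the construction of Lemma 7, enlarging $T_0$ so that $\varepsilon'-2/T_0\ge\varepsilon$. Set
$$
\zeta=\frac1{10T},\qquad\theta=\frac1{40T^4},\qquad J=\lceil2\log_2N\rceil,
$$
and take $\sigma$ and $R$ from Lemma 8.

**Step 1: amplification.** Run the test on $n=\lceil2\log(1/\zeta)/(\omega-\alpha)^2\rceil$ independent samples. Declare if more than a fraction $(\alpha+\omega)/2$ of the runs declare. By Hoeffding's inequality, the new declaration probability $\pi'$ satisfies
$$
\pi\le\alpha\ \Longrightarrow\ \pi'\le\zeta,\qquad\qquad\pi\ge\omega\ \Longrightarrow\ \pi'\ge1-\zeta.
$$
Adding unused points if necessary, this test takes $m_1=\max\{nm,20T\}=O(Tm)$ points. For $C$ large enough, the hypothesis on $m$ gives
$$
m_1\le\frac{\theta N}{32eJ},\qquad\frac1N+Te^{-c_1N}\le\zeta.\tag{6}
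$$

For a finite measure $\nu$, observe independent Poisson counts with means $4m_1\nu(x)$. If there are at least $m_1$ observations, put them in random order and run the amplified test on the first $m_1$. Otherwise do not declare. The probability of declaring is
$$
\tilde\pi(\nu;P,Q)=\Pr\big(\mathrm{Poi}(4m_1\|\nu\|_1)\ge m_1\big)\cdot\pi'(\nu/\|\nu\|_1;P,Q),
$$
interpreted as zero if $\nu=0$. When $\|\nu\|_1\ge1/2$, Chebyshev's inequality shows that the first factor is at least $1-2/m_1\ge1-\zeta$.

**Step 2: one anchor and $T$ comparison measures.** Write $[v]$ for the point mass at a vector $v$, and let $w=1-(T+1)|\sigma|([1,R])\in[0,1]$. In one block, given its hidden point and its sets, define a probability law on nonnegative vectors by
$$
\mathcal L=w[\delta_z]+\int\Big([x\delta_z]+\sum_{r=0}^{T-1}[xq_r]\Big)\,d|\sigma|(x).
$$
Draw $v_c$ from this law independently in each block, and put $\nu=N^{-1}\sum_cv_c$. The normalization of $\nu$ will be the anchor. It does not depend on $t$.

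Now fix $t$. For an idle block, let $\mathcal L_t=\mathcal L$. For an active block, write $q=q_{r(c,t)}$ and set
$$
\mathcal L_t=\mathcal L+w\Big(\int\big([x\delta_z]-[xq]\big)\,d\sigma(x)-\big([\delta_z]-[q]\big)\Big).
$$
This is a probability law, because the correction has total mass zero and $|\sigma|\pm w\sigma\ge0$. Define $\nu_t$ as we defined $\nu$, with $\mathcal L_t$ in place of $\mathcal L$.

**Step 3: $\nu_t$ is close to $P_t$.** In an active block, $\mathcal L_t$ consists of $w[q]$ and a remainder. The remainder is carried by multiples $x$ of probability vectors, and its $x$-marginal is $(T+1)|\sigma|$. Hence
$$
E\|v_c-q\|_1\le(T+1)\int(x+1)\,d|\sigma|\le4T\theta.
$$
In an idle block, the same bound holds with $\delta_z$ in place of $q$.

Consider the probability measure
$$
\bar U_t=(1-1/T)P_t+\frac1N\sum_{c\text{ idle at }t}\delta_{z_c}.
$$
We have $E\|\nu_t-\bar U_t\|_1\le4T\theta$. So $\|\nu_t-\bar U_t\|_1\le T^{-2}$ except with probability $4T^3\theta=\zeta$. On this event $\|\nu_t\|_1\ge1/2$, and $U_t=\nu_t/\|\nu_t\|_1$ satisfies
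$$
\mathrm{TV}(U_t,P_t)\le T^{-1}+T^{-2}\le\eta.
$$
If also $\mathrm{TV}(P_t,P_{t-1})\ge\varepsilon'$, then $\mathrm{TV}(U_t,P_{t-1})\ge\varepsilon$, and the power assumption applies. By Step 1 and Lemma 7,
$$
E\,\tilde\pi(\nu_t;P_t,P_{t-1})\ge1-3\zeta-Te^{-c_1N}.\tag{7}
$$

**Step 4: the test cannot distinguish $\nu$ from $\nu_t$.** Let $g$ be a homogeneous polynomial of degree $i\le J$ in the coordinates of an active block. Then
$$
\int g\,d(\mathcal L_t-\mathcal L)=w\Big(\int x^i\,d\sigma-1\Big)\big(g(\delta_z)-g(q)\big).
$$
For $i\ge2$, this vanishes by Lemma 8. For $i=0$, the last factor vanishes. For $i=1$, the last factor has conditional mean zero given $\mathcal G_t$, by (5). Thus, given $\mathcal G_t$, the two laws of $v_c$ have the same moments up to degree $J$.

The Poisson mean vector of a block is $y=4m_1v_c/N$. It satisfies $\|y\|_1\le\Lambda:=4m_1R/N$, and (6) gives $4e\Lambda\le J$. In multi-index notation, the probability of a count vector $\mathbf n$ is
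$$
e^{-\|y\|_1}\frac{y^{\mathbf n}}{\mathbf n!}=\sum_{\ell\ge0}\frac{(-\|y\|_1)^\ell\,y^{\mathbf n}}{\ell!\,\mathbf n!}.
$$
Since $y\ge0$, each term is a homogeneous polynomial of degree $\ell+|\mathbf n|$. Terms of degree at most $J$ have equal conditional expectations under the two laws. The absolute values of all terms of degree $i$, summed over $\mathbf n$, total at most $(2\Lambda)^i/i!$. So the two conditional laws of the counts in one block differ in total variation by at most
$$
\sum_{i>J}\frac{(2\Lambda)^i}{i!}\le\sum_{i>J}\Big(\frac{2e\Lambda}i\Big)^i\le2^{-J}\le N^{-2}.
$$
The blocks are conditionally independent, so the laws of all the counts differ by at most $1/N$. Both candidates are $\mathcal G_t$-measurable. Combining this with (6) and (7) gives
$$
E\,\tilde\pi(\nu;P_t,P_{t-1})\ge1-4\zeta.
$$

**Step 5: choosing a realization.** Summing over $t$,
$$
E\sum_{t=1}^T\big(1-\tilde\pi(\nu;P_t,P_{t-1})\big)\le0.4.
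$$
Some realization therefore has $\tilde\pi(\nu;P_t,P_{t-1})\ge0.6$ for every $t$. Put $U=\nu/\|\nu\|_1$. Then $\pi'(U;P_t,P_{t-1})\ge0.6>\zeta$, so Step 1 gives $\pi(U;P_t,P_{t-1})>\alpha$ for every $t$. ∎

We now prove Theorem 3. Part (c) follows from Theorem 5, proved in Appendix A.5, because the optimal power is nondecreasing in $m$.

*Proof of (a).* In Lemma 9, take $V'=V(\varepsilon)+1$ and a fixed $T\ge\max\{T_0,1+1/\eta\}$. Then $N$ can be taken proportional to $k$, which gives the lower bound.

For the upper bound, we use the following result [9, 10]. For any fixed accuracy and confidence, and any known $P$ on $k$ points, $\mathrm{TV}(U,P)$ can be estimated from $O(k/\log k)$ draws from $U$.

Estimate both distances within $(\varepsilon-\eta)/5$, with total failure probability at most $\min\{\alpha,1-\omega\}$. Declare if the estimate for $Q$ exceeds that for $P$ by more than $(\varepsilon-\eta)/2$. This test has level $\alpha$ for the ranking by $\mathrm{TV}(U,\cdot)$, and power at least $\omega$. ∎

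*Proof of (b).* Write $V=V(\varepsilon)$. Passing to subsequences, we may assume that $V/(\eta\log k)\to\lambda\in[0,\infty]$. We must show that $\log m^*/\log k\to(1-\lambda)_+$.

**Lower bound.** Only $\lambda<1$ needs proof. Choose $V'>V$ with $\lambda V'/V<1$, and let $T=\lceil1/\eta\rceil+1$. Then $T\to\infty$ and $T=O(\log k)$. The largest admissible $N$ in Lemma 9 is $k^{1-\lambda V'/V+o(1)}$. Hence $m^*\ge k^{1-\lambda V'/V-o(1)}$. Now let $V'\downarrow V$.

**Upper bound.** If $\lambda=0$, use (a) with tolerance $\varepsilon/2$. Otherwise $\eta=O(1/\log k)$. Fix $\beta$ with $(1-\lambda)_+<\beta<1$. There is $g>0$ such that
$$
(1-\beta)\eta\log k\le V-g
$$
for all large $k$. Set
$$
h=k^{-\beta},\qquad\tau=1/\log k,\qquad L=\sqrt{\log k},\qquad n=\lceil k^\beta\log^2k\rceil.
$$

We build a ranking that uses $\ell_1$ distance on the heavy points of $U$ and a clipped logarithmic loss elsewhere. A *batch* consists of two independent anchor samples of size $n$, with empirical mass functions $\hat u$ and $\hat u'$. Let $H=\{x:\hat u_x>h\}$, so that $|H|\le1/h$. For a candidate $P$, put $\tilde p_x=\min\{p_x,2h\}+\tau/k$ and
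$$
A(v,P)=\sum_{x\in H}|v_x-p_x|+\sum_{x\notin H}(p_x-2h)_+,
$$
$$
S(P)=L\,A(\hat u',P)+\sum_{x\notin H}\big(\tilde p_x-\hat u'_x\log\tilde p_x\big).
$$
Rank candidates by $D(U,P)=E\,S(P)$. Note that $|S(P)|=O(\log k)$. All $o(1)$ terms below are uniform in the distributions.

Given $H$, we have $E\sum_{x\in H}|\hat u'_x-u_x|\le\sqrt{|H|/n}\le1/\log k$. So, up to $o(1)$ and a term that does not depend on $P$, the conditional mean of $S(P)$ is
$$
\Phi(P)=L\,A(u,P)+\sum_{x\notin H}\iota(u_x,\tilde p_x),
\qquad\iota(u,p)=u\log\frac up-u+p\ge0.
$$
By Chernoff's bound, every $x\notin H$ has $u_x\le2h$, except with probability at most $ke^{-nh/4}\le1/k$. The exceptional event contributes $o(1)$ to $D$, so we work on its complement.

Suppose $\mathrm{TV}(U,P)\le\eta$. Then $A(u,P)\le2\eta$. For $x\notin H$ with $u_x\ge\tilde p_x$,
$$
\iota(u_x,\tilde p_x)\le(u_x-\tilde p_x)\log\frac{u_x}{\tilde p_x}\le(u_x-p_x)_+\log\frac{2hk}\tau.
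$$
For $x\notin H$ with $u_x<\tilde p_x$, we have $\iota(u_x,\tilde p_x)\le(p_x-u_x)_++\tau/k$. Therefore
$$
\Phi(P)\le2L\eta+\eta\log\frac{2hk}\tau+\eta+\tau\le V-g+o(1).
$$

Suppose $\mathrm{TV}(U,Q)\ge\varepsilon$. If $L\,A(u,Q)\ge V$, then $\Phi(Q)\ge V$. Otherwise let $q^*$ equal $u$ on $H$ and $\tilde q$ off $H$, and let $s=\|q^*\|_1$. Then $\|q^*-q\|_1\le V/L+\tau=o(1)$, so
$$
\Phi(Q)\ge\sum_x\iota(u_x,q^*_x)=\mathrm{KL}(U\|q^*/s)+s-1-\log s\ge V(\varepsilon-o(1))=V-o(1).
$$

Thus $D(U,Q)-D(U,P)\ge g-o(1)$ on every triple in the definition of power. Average $S(Q)-S(P)$ over $O(\log^2k)$ independent batches, and declare if the average exceeds $g/2$. Hoeffding's inequality gives level $\alpha$ for $D$ and power at least $\omega$. Hence $m^*=O(k^\beta\log^4k)$. Now let $\beta\downarrow(1-\lambda)_+$. ∎

### A.4 Detailed Proof of Theorem 4

*Proof.* Let $P,Q$ be supported on a $\gamma$-shattered set of $k$ points. Choose $f_+$ for the sign pattern of $p-q$, and $f_-$ for the opposite pattern. Then
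$$
(P-Q)(f_+-f_-)\ge2\gamma\|p-q\|_1.
$$
Since $\mathcal F_{\mathcal K}$ is symmetric, it follows that $\gamma\,\mathrm{TV}\le\rho\le\mathrm{TV}$ on this set.

A coherent test for $\mathcal K$ therefore restricts to a coherent test on $k$ points, with power at least $\omega$ in total variation at parameters $(\eta,\varepsilon/\gamma)$. Theorem 3(a) and (c) give the lower bounds. Small values of $k$ are absorbed into $c$. If the dimension is infinite, let $k\to\infty$.

For the upper bound, we use the uniform convergence theorem of [13]. For an absolute $c'>0$, a sample of size
$$
O\Big(\delta^{-2}\big[\mathrm{fat}(c'\delta)\log^2(2/\delta)+\log(2/\delta')\big]\Big)
$$
makes all empirical means over $\mathcal F_{\mathcal K}$ accurate within $\delta$, with probability at least $1-\delta'$. Take $\delta=(\varepsilon-\eta)/5$ and $\delta'=\min\{\alpha,1-\omega\}$. Replacing $U$ by its empirical distribution then estimates $\rho(U,P)$ and $\rho(U,Q)$ within $\delta$. Compare the estimates as in the proof of Theorem 3(a). ∎

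### A.5 Detailed Proof of Theorem 5

*Proof.* **No coherent test exceeds the limit.** Consider a coherent test with power $\omega_k$. Fix $V(\varepsilon)<V'<V''$. Use Lemma 7 with $T=\lfloor(\log k)/V''\rfloor$, and let $N$ be the largest multiple of $T$ with $NM\le k$. Then $N\ge k^\delta$ for some $\delta>0$ and all large $k$.

Let $U$ be uniform on the $N$ hidden points, and put $\pi_t=\pi(U;P_t,P_{t-1})$.

Condition on $\mathcal G_t$. A sample from $U$ is obtained by drawing $m$ uniform blocks and reporting their hidden points. All these blocks are active with probability $(1-1/T)^m$. Given that event, they are distinct except with probability at most $m^2/N$. For distinct active blocks, (5) shows that the reported points have the same law as a sample from $P_t$ with those block labels. Hence
$$
E[\pi_t\mid\mathcal G_t]\ge(1-1/T)^m\big(\pi(P_t;P_t,P_{t-1})-m^2/N\big).
$$
Given $\mathcal G_t$, the hidden points are independent, and changing one of them changes $\pi_t$ by at most $m/N$. By McDiarmid's inequality, $\pi_t$ falls more than $N^{-1/4}$ below its conditional mean with probability at most $\exp(-2\sqrt N/m^2)$.

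Since $m$ and $T$ are $O(\log k)$, a union bound and Lemma 7 give a realization with
$$
\pi_t\ge(1-1/T)^m\,\omega_k-o(1)\qquad\text{for every }t.
$$
Coherence forces $\pi_t\le\alpha$ for some $t$. As $(1-1/T)^m\to e^{-yV''}$, we obtain $\limsup\omega_k\le\alpha e^{yV''}$. Now let $V''\downarrow V(\varepsilon)$.

**The test (1) attains the limit.** Write $X=\log\frac{p+\tau/k}{q+\tau/k}$, and let $\Pi$ be the product in (1). Since $|X|\le R$, its factors are nonnegative. If $D(U,P)\ge D(U,Q)$, then $E_UX\le0$, so $E\,\Pi\le1$. This proves that the test has level $\alpha$.

Now let $U=P$ and $\mathrm{TV}(P,Q)\ge\varepsilon$. On the support of $P$, define
$$
Y=\log\frac p{q+\tau/k+\tau p}.
$$
Then $Y\le X$, $Y\le\log(1/\tau)$, and $E\,e^{-Y}\le1+2\tau\le3$. Since $x^2\le e^x$ for $x\ge0$, we get $EY^2\le\log^2(1/\tau)+3$.

The distribution $Q'$ with mass function $(q+\tau/k+\tau p)/(1+2\tau)$ is within total variation $2\tau$ of $Q$. Hence
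$$
EY=\mathrm{KL}(P\|Q')-\log(1+2\tau)\ge V(\varepsilon-2\tau)-2\tau.
$$
All $Y(Z_i)$ are at least $-R/2$, except with probability at most $3me^{-R/2}=o(1)$. On that event, the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$
\log\Pi\ge\frac1R\sum_iY(Z_i)-\frac1{R^2}\sum_iY(Z_i)^2.
$$
We have $R\sim\log k$. The variance of the first term and the mean of the second are both at most $mEY^2/R^2=o(1)$. So $\log\Pi\ge yV(\varepsilon)-o(1)$ with probability tending to one, uniformly in $P$ and $Q$. The power is therefore at least $\min\{1,\alpha e^{yV(\varepsilon)}\}-o(1)$. ∎

### A.6 Detailed Proof of Corollary 6

*Proof.* Choose $\eta>0$ and $\varepsilon$ with $A\eta+\xi<\varepsilon<1$. Take $T$ from Theorem 3(a), which does not depend on $\alpha$ or $\omega$. Set $\delta=1/(4T)$.

Consider the test that declares when $s(P,Z)<s(Q,Z)$. Whenever it does not declare, $Q$ is selected with probability at least $1/2$. Its power is therefore at least $\omega=1-1/(2T)$.

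For any $P_0,\dots,P_T=P_0$ and any sample, at least one of the $T$ strict inequalities between consecutive scores fails. Thus $\sum_t\pi(U;P_t,P_{t-1})\le T-1$. The test has no cycle of length $T$ at level $\alpha=1-1/T<\omega$, and Theorem 3(a) applies. ∎

## B Relevant Work

The closest results concern comparison under a prescribed distance. Bousquet, Kane and Moran [7] show that factor 3 is optimal for selecting between two distributions with a domain-independent sample size. Aiyer, Mansour, Moran and Shao [8] extend this to binary test classes of infinite VC dimension. They also show that finite fat-shattering dimension suffices for evaluation, by the argument that we use for the upper bound in Theorem 4. Our lower bounds allow any ranking and any fixed ratio $\varepsilon/\eta$. Likelihood-free hypothesis testing [5, 23] studies the trade-off between anchor and candidate samples for a single comparison, without a coherence requirement.

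Haghtalab, Musco and Waggoner [20] study which losses are proper and can be estimated on large domains, and obtain polylogarithmic sample bounds for calibrated candidates. Theorem 5 bounds all rankings, whether or not they come from a loss. Lumley and Gillen [21] characterize transitive two-sample tests as tests for a one-dimensional summary. Kleinberg and Raghu [22] use nontransitive dice to limit what individual scores can predict, which is similar in spirit to the last step of Corollary 6.

Theorem 2 rests on Ficken's characterization of inner product spaces [14]. Its first alternative is related to the derivation of quadratic utility from mixture symmetry by Chew, Epstein and Segal [15]. Its second is analogous to McKelvey's theorem on majority voting [16].

Several of our tools are standard. Moment matching for Poisson mixtures is used in [9, 10, 17, 18]. The posterior bound in Lemma 7 is a random coding argument. Hiding a decisive event in a small contamination goes back to Bahadur and Savage [24]. The product in (1) is a betting statistic for a bounded mean [19]. The new elements of the lower bounds are the cycle of posteriors with staggered resets, and the construction of one anchor that matches moments for every comparison in that cycle.
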